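# No choice of parameters gives steepest descent or the WYL–CD hybrid conjugate gradient method a termination bound depending only on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** On a strictly convex quadratic in $n$ variables, the conjugate gradient method terminates in $n$ steps, and so does steepest descent with suitable step sizes. We prove that steepest descent and the WYL–CD hybrid method have no such bound on smooth strongly convex functions, even when all their parameters are chosen with complete knowledge of the function. There is one fixed, large dimension in which the following holds. For every $K$, every $p>1$ and every sufficiently small $\varepsilon$, there are a function whose Hessian is everywhere within $\varepsilon$ of the identity and an open set of starting points from which each of the first $K$ iterations multiplies the error by at least $\varepsilon^p$. None of these iterations follows the Newton direction. The unit gradient step already achieves the factor $\varepsilon$. The result covers steepest descent with arbitrary real step sizes. It also covers conjugate gradient iterations with bounded step sizes whose parameter lies between zero and a fixed multiple of the Fletcher–Reeves value. These include all hybrids of the FR, CD, DY and WYL methods under a strong Wolfe line search with $\sigma\le1/5$.

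**Keywords** Unconstrained optimization, hybrid conjugate gradient method, steepest descent, Newton direction, finite termination, lower bound.

**MSC(2010)** 90C25, 90C30, 65K05.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is smooth and strongly convex with minimizer $x^*$. Writing $g_k=\nabla f(x_k)$, a conjugate gradient method takes the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.2}$$
The choice $\beta_k=0$ is steepest descent. The Fletcher–Reeves, conjugate descent, Dai–Yuan and Wei–Yao–Liu [17] choices are
$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{(g_{k+1}-g_k)^Td_k},$$
$$\beta_k^{WYL}=\beta_k^{FR}\Big(1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|\,\|g_k\|}\Big).$$

Following Andrei [3], Hamel, Benrabia, Ghiat and Guebbai [8] use
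$$\beta_k=(1-\gamma_k)\beta_k^{WYL}+\gamma_k\beta_k^{CD},\qquad 0\le\gamma_k\le1,\tag{1.3}$$
and derive $\gamma_k$ by asking that $d_{k+1}$ be the Newton direction $-\nabla^2f(x_{k+1})^{-1}g_{k+1}$. Their aim is Newton-like speed from a two-term recurrence. This raises a question that does not depend on any formula for $\gamma_k$: what can the recurrence achieve with the best possible parameters?

For quadratics the answer is termination in $n$ steps [9]. Steepest descent also achieves this when its step sizes are the reciprocal eigenvalues, and it can reproduce any given conjugate gradient iterate [2]. Modified conjugate gradient methods terminate on extended quadratic and conic functions [1, 5, 11]. If all gradients are kept, $n$ steps suffice for every problem (1.1), because minimizing over $x_0$ plus their span makes them mutually orthogonal. Mudrik, Kaminer and Khargonekar [13] study such instance-dependent step counts as a minimum-time control problem. For fixed formulas, restarts give $n$-step quadratic convergence [6], while linear convergence is usual without them [15].

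The available lower bounds do not settle the question. The classical bound for methods in the span of the gradients [14] allows arbitrary coefficients, but its dimension exceeds the number of iterations. Recent bounds for step size schedules [10, 12] concern predetermined steps in unrestricted dimension.

Our main result, Theorem 5.1, gives a lower bound for any prescribed number $K$ of iterations in one fixed dimension $n_0$. It applies to steepest descent with arbitrary steps, and to (1.2) with $|\alpha_k|\le B$ and $0\le\beta_k\le B\beta_k^{FR}$. The function depends on $K$ and $B$, and its condition number is very close to one. The constant $n_0$ is large, and we do not compute it.

The difficulty is that the method has far more free parameters than there are variables, so no dimension count applies. We construct a function for which some coordinates of the iterate store a record of the last significant step. The function reads this record and keeps its dangerous points away from the current search line. Two borrowed ideas make the reading almost invisible in the gradient: Whitney's function that is nonconstant on a connected critical set [18], and Assouad's embedding theorem [4].

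Section 2 defines the algorithms, and Section 3 shows that they include the usual hybrids. Section 4 contains the construction, and Section 5 proves the lower bound.

## 2. Hybrid conjugate gradient algorithm with free parameters

In the following scheme, every choice may depend on $f$, $x^*$ and $K$ in any way.

### 2.1. Algorithm

**Step 0.** Given $x_0$, put $d_0=-g_0$ and $k=0$.

**Step 1.** Choose $\alpha_k\in\mathbb R$ and put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

**Step 2.** Choose $\beta_k$ and put $d_{k+1}=-g_{k+1}+\beta_kd_k$. Increase $k$ and return to Step 1.

For $B\ge1$, a run is *$B$-admissible* if it is of one of two types:

- **(a)** $\beta_k=0$ for all $k$, with no restriction on $\alpha_k$;
- **(b)** $|\alpha_k|\le B$ and $0\le\beta_k\le B\beta_k^{FR}$ for all $k$.

## 3. The sufficient descent condition

The following estimate is of a standard kind; compare [8, Theorem 3.1].

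**Theorem 3.1.** *Let $\nabla^2f\succeq\frac12I$. Suppose that at every iteration*
$$0\le\beta_k\le\max\{\beta_k^{FR},\beta_k^{CD},\beta_k^{DY},\beta_k^{WYL}\},\tag{3.1}$$
$$f(x_{k+1})\le f(x_k),\qquad |g_{k+1}^Td_k|\le\tfrac15|g_k^Td_k|.\tag{3.2}$$
*Then $g_k^Td_k\le-\frac13\|g_k\|^2$, and the run is $12$-admissible.*

**Proof.** Put $t_k=-g_k^Td_k/\|g_k\|^2$, so that $t_0=1$. Suppose that $\frac13\le t_k\le\frac53$. By (3.1) and (3.2),
$$\frac{\beta_k}{\beta_k^{FR}}\le\max\Big\{2,\frac5{4t_k}\Big\}\le4,\qquad |t_{k+1}-1|\le\frac{t_k}5\,\frac{\beta_k}{\beta_k^{FR}}\le\frac23.$$
These bounds therefore hold for all $k$. Strong convexity and descent give $|\alpha_k|\le4\|g_k\|/\|d_k\|\le4/t_k\le12$. □

## 4. A function whose critical points cannot be reached

Call $h\in C^\infty(\mathbb R^n\setminus\{0\})$ *projective* if $h(\lambda x)=h(x)$ for all real $\lambda\ne0$. A *chain of length $k$* is a sequence of nonzero vectors $x_0,\dots,x_k$ with
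$$x_{l+1}\in\operatorname{span}\{x_l,\nabla h(x_l)\}.$$

**Theorem 4.1.** *There is an integer $n_0$ with the following property. For all $n\ge n_0$ and $K\ge1$, there are a projective function $h$ and a point $\bar x$ such that $\nabla h\ne0$ at every point of every chain of length at most $K$ starting at $\bar x$.*

The proof occupies this section. We write $F\lesssim F'$ or $F=O(F')$ for a bound whose constant depends only on $K$, and $F\asymp F'$ for bounds in both directions. Complex spaces are treated as real Euclidean spaces, with inner product $\langle\cdot,\cdot\rangle$.

### 4.1. Coordinates

We work in $\mathbb C\times\mathbb R\times\mathbb C^2\times(\mathbb C^m)^7$, where $m$ is an absolute constant chosen in Section 4.3. Thus $n_0=14m+7$. Up to a real factor, a point with nonzero first coordinate can be written as
$$x=(e^{\mathrm i\theta},\,u,\,e^{\mathrm i\theta}z),\qquad z=(w,Y_1,\dots,Y_7).$$
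We call $b=(\theta,u)$ the *base point*, $w\in\mathbb C^2$ the *counter*, and $Y_i\in\mathbb C^m$ the *registers*. Put $Y=(Y_1,\dots,Y_7)$. Projective functions correspond to functions $h(\theta,u,z)$ invariant under $(\theta,u)\mapsto(\theta+\pi,-u)$.

Define
$$\Omega=h_\theta-\langle\mathrm iz,\nabla_zh\rangle,\qquad \Gamma=uh_u+\langle z,\nabla_zh\rangle.$$
The chain rule gives
$$\nabla h(x)+\Gamma x=\big(\Omega\,\mathrm ie^{\mathrm i\theta},\ h_u+\Gamma u,\ e^{\mathrm i\theta}(\nabla_zh+\Gamma z)\big).$$
If $\Omega>0$, then $\nabla h(x)\ne0$, and every successor of $x$ in a chain has coordinates
$$\theta^+=\theta+\varphi,\qquad u^+=\mu u+th_u,\qquad z^+=e^{-\mathrm i\varphi}(\mu z+t\nabla_zh),\tag{4.1}$$
where
$$|\varphi|\le\pi/2,\qquad t=\frac{\sin\varphi}{\Omega},\qquad \mu=\cos\varphi+t\Gamma.$$

### 4.2. A safe function for each line

A *jet* is a triple $j=(b,v,P)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$. The jet of a function $H$ at $b$ is $(b,H(b),\nabla H(b))$. We identify
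$$(\theta,u,v,P_1,P_2)\sim(\theta+\pi,-u,v,P_1,-P_2).$$
Let $\mathcal J$ be the open set of jets with $P_1>0$ and $(u,P_2)\ne(0,0)$.

For $j=(\theta_0,u_0,v,P_1,P_2)\in\mathcal J$, put
$$\ell_j(\theta)=u_0\cos(\theta-\theta_0)+(1+u_0^2)\frac{P_2}{P_1}\sin(\theta-\theta_0).$$
This function is not identically zero. Its graph is the curve of base points given by (4.1) when $z=0$ and $\nabla_bh=P$.

**Lemma 1.** *There are functions $H_j(b)$, smooth in $(j,b)\in\mathcal J\times\mathbb R^2$ and invariant under $(\theta,u)\mapsto(\theta+\pi,-u)$, with two properties. The jet of $H_j$ at the base point of $j$ is $j$. Its jet at every point of the graph of $\ell_j$ belongs to $\mathcal J$.*

**Proof.** Write $\ell=\ell_j$ and set
$$N(\theta)=\frac{P_1\ell'}{1+\ell^2}-\Lambda\,\ell'\ell^2\sin^2(\theta-\theta_0).$$
Since $\int_0^\pi(\ell')^2\ell^2\sin^2(\theta-\theta_0)\,d\theta>0$, the condition $\int_0^\pi(P_1+N\ell')=0$ determines $\Lambda$ smoothly in $j$. Define
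$$H_j(\theta,u)=v+\int_{\theta_0}^{\theta}(P_1+N\ell')+N(\theta)\big(u-\ell(\theta)\big).$$
Both $\ell$ and $N$ change sign under a shift by $\pi$. Hence $H_j$ is invariant and does not depend on the representative of $j$.

On the graph, $\nabla H_j=(P_1,N)$. Finally, $N(\theta_0)=P_2$, and $N=P_1\ell'\ne0$ wherever $\ell=0$. □

Fix $j_0\in\mathcal J$ and let $\mathcal K_0=\{j_0\}$. Let $\mathcal K_{k+1}$ consist of the jets of $H_j$ along the graph of $\ell_j$, for all $j\in\mathcal K_k$. These are compact subsets of $\mathcal J$. Fix a compact neighborhood $\mathcal K\subset\mathcal J$ of $\mathcal K_0\cup\dots\cup\mathcal K_K$. From now on, $|u|$ is restricted to a fixed bounded range larger than its range on $\mathcal K$.

### 4.3. Writing and reading a jet

On $\mathbb R^5$, define $D$ by
$$D(j,j')^4=\big(|b-b'|^2+|P-P'|^2\big)^2+16\Big(v-v'-\tfrac12(P+P')\cdot(b-b')\Big)^2.$$
In the coordinates $(b,P,4v-2P\cdot b)$, this is the Korányi–Cygan metric of the Heisenberg group [7]. A ball of radius $r$ has Lebesgue measure proportional to $r^6$. The metric is therefore *doubling*: every ball is covered by a bounded number of balls of half its radius. Our identification of jets is an isometry, so the quotient metric, also denoted by $D$, is doubling too.

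On compact sets, Euclidean distance is $O(D)$. Taylor's formula gives the following two facts.

- If $H$ has bounded second derivatives, its jets at $b$ and $b'$ are at $D$-distance $O(|b-b'|)$.
- If $j,j'\in\mathcal K$, $D=D(j,j')$, and $b'$ is the base point of $j'$, then
$$|\nabla H_j(b)-\nabla H_{j'}(b)|\lesssim D,\qquad |H_j(b)-H_{j'}(b)|\lesssim D(D+|b-b'|).\tag{4.2}$$

For the last inequality, note that the difference at $b=b'$ is $O(D^2)$, and integrate the first inequality.

Assouad's theorem [4] states that if $(X,D)$ is doubling and $0<c<1$, then $(X,D^c)$ has a bi-Lipschitz embedding in some Euclidean space. Apply it to the entire space of jets with $c=1/6$, and compose with inverse stereographic projection. This gives a map $\Psi$ into a unit sphere. Put $\Phi=(1,\Psi)\in\mathbb R^m$. **The dimension $m$ does not depend on $K$.**

Let $S(y,y')$ be the sine of the angle between the complex lines $\mathbb Cy$ and $\mathbb Cy'$. This is a metric on complex lines, and $S^2$ is smooth. On compact sets of jets,
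$$S(\Phi(j),\Phi(j'))\asymp|\Phi(j)-\Phi(j')|\asymp D(j,j')^{1/6}.\tag{4.3}$$

**Lemma 2 (writing).** *On any fixed compact set of jets and for small $\tau>0$, there are vectors $\Phi_\tau(j)=(1,\Psi_\tau(j))$ with $|\Psi_\tau|=1$, smooth in $(j,\tau)$, such that, with $\nu=\tau^{1/6}$,*
$$|\Phi_\tau-\Phi|+\tau|\partial_\tau\Phi_\tau|+\tau|\partial_P\Phi_\tau|+\tau^2|\partial_v\Phi_\tau|\lesssim\nu.$$
*Moreover, $\Phi_\tau$ is $O(\nu/\tau)$-Lipschitz for $D$.*

**Proof.** Average $\Psi(j')$ over $\mathbb R^5$ against $\tau^{-6}\omega(D(j,j')^4/\tau^4)$. Here $\omega\ge0$ is smooth, compactly supported, and normalized so that the integral is one. On the support of the kernel, $|\Psi(j')-\Psi(j)|\lesssim\nu$.

The $\tau$-derivative and the $D$-Lipschitz constant of the kernel are $O(\tau^{-7})$. Its $v$-derivative is $O(\tau^{-8})$, since $|\partial_vD^4|\lesssim D^2$. Because the integral of the kernel is constant, we may subtract $\Psi(j)$ when estimating derivatives and increments. This gives the stated bounds for the average; the bound for $\partial_P$ follows from the Lipschitz bound. Dividing the average by its norm preserves them. □

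Let $a_0>0$ be small. For $y\in\mathbb C^m\setminus\{0\}$, let $\mathbb E_y$ denote the average over $j\in\mathcal K$ with Lebesgue density proportional to
$$\big(S(y,\Phi(j))^2+a_0^2\big)^{-25}.$$
This is inverse distance weighting, as in Shepard [16]. Put
$$R(b,y)=\mathbb E_yH_j(b).$$
The function $R$ is smooth, and its $b$-derivatives are bounded independently of $y$ and $a_0$.

**Lemma 3 (reading).** *Let $\bar j$ lie in a fixed compact subset of the interior of $\mathcal K$, with base point $\bar b$. Let $\bar\nu$ be small, put $\bar\tau=\bar\nu^6$, and suppose that $S(y,\Phi(\bar j))+a_0\lesssim\bar\nu$. Then*
$$|R-H_{\bar j}|+\bar\nu|y|\,|\nabla_yR|\lesssim\bar\tau(\bar\tau+|b-\bar b|),$$
$$|\nabla_bR-\nabla H_{\bar j}|+\bar\nu|y|\,|\nabla_y\nabla_bR|\lesssim\bar\tau.$$

**Proof.** Let $j^\circ$ minimize $S(y,\Phi(j))$ on $\mathcal K$, and put $\xi=S(y,\Phi(j^\circ))+a_0$. Then $\xi\lesssim\bar\nu$ and $D(j^\circ,\bar j)\lesssim\bar\tau$.

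By minimality, the triangle inequality and (4.3), the weight is comparable to
$$\big(\xi^6+D(j,j^\circ)\big)^{-25/3}.$$
The ball of radius $\xi^6$ about $j^\circ$ lies in $\mathcal K$. Since $25/3>6+2$, summation over dyadic shells gives
$$\mathbb E_yD(j,j^\circ)^r\lesssim\xi^{6r},\qquad r=1,2.$$
The $y$-gradient of the logarithm of the weight is $O(1/(\xi|y|))$. Hence, for any continuous $F$,
$$|\nabla_y\mathbb E_yF|\lesssim\frac{\mathbb E_y|F(j)-F(j^\circ)|}{\xi|y|}.$$
Apply these estimates to $F(j)=H_j(b)$ and $F(j)=\nabla H_j(b)$, and use (4.2). Only positive powers of $\xi$ remain, so $\xi$ may be replaced by $\bar\nu$. Finally, (4.2) compares $H_{j^\circ}$ with $H_{\bar j}$. □

### 4.4. A counter that cannot be reset

**Lemma 4.** *There are an open cone $\mathcal C\subset\{w\in\mathbb C^2:w_1\ne0\}$, a smooth function $E$ on $\mathcal C$ that is positively homogeneous of degree $33/32$, and cones*
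$$(1,0)\in\mathcal C_0\subset\dots\subset\mathcal C_K\subset\mathcal C$$
*with compact unit sections, such that the following holds. If $k<K$, $w\in\mathcal C_k$ and $G=\nabla E(w)$, then the interior of $\mathcal C_{k+1}$ contains all vectors*
$$\lambda w+tG\quad(\lambda\ge0,\ t\in\mathbb R,\ (\lambda,t)\ne0),\qquad e^{-\mathrm i\varphi}G\quad(0\le\varphi\le\pi).$$

**Proof.** For small $q>0$, write $w=re^{\mathrm i\vartheta}(1,q\zeta)$ with $r>0$. Let $\mathcal C$ be the set where $\vartheta\in\mathbb R$ can be chosen with $|\zeta-\vartheta|<\pi$. This choice is unique and smooth. Define
$$\mathcal C_k=\{|\vartheta|\le2k,\ |\zeta-\vartheta|\le2+k/K\},$$
$$E=r^{33/32}\exp\Big(\frac{\vartheta+q^2\operatorname{Re}((1-\mathrm i\vartheta)\zeta)}{q}\Big).$$
Differentiation shows that on $\mathcal C_K$ the vector $G$ is a positive multiple of
$$e^{\mathrm i\vartheta}\big(\mathrm i+O(q),\ q(1+\mathrm i\vartheta)\big).$$

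Consequently, for some $|\psi|\le\pi/2$, the coordinates of $\lambda w+tG$ satisfy $\vartheta'=\vartheta+\psi+O(q)$ and
$$\zeta'-\vartheta'=e^{-\mathrm i\psi}\big((\zeta-\vartheta)\cos\psi+\sin\psi-\psi e^{\mathrm i\psi}\big)+O(q).$$
Moreover,
$$|\psi e^{\mathrm i\psi}-\sin\psi|=\Big|2\int_0^\psi e^{\mathrm i\xi}\sin(\psi-\xi)\,d\xi\Big|\le2(1-\cos\psi).$$
Thus $|\zeta'-\vartheta'|\le2+k/K+O(q)$.

For $e^{-\mathrm i\varphi}G$, we have $\vartheta'=\vartheta+\pi/2-\varphi+O(q)$ and $\zeta'=\vartheta-\mathrm i+O(q)$. Hence $|\zeta'-\vartheta'|\le\sqrt{1+\pi^2/4}+O(q)$.

Since $\pi/2<2$ and $\sqrt{1+\pi^2/4}<2$, it suffices to fix $q$ small in terms of $K$. □

### 4.5. The function

Put
$$a=|w|,\qquad s=a^{1/32},\qquad \tau=a^{3/4},\qquad \nu=a^{1/8},\qquad \rho=\frac1{\log(1/a_0)}.$$

Choose a smooth partition of unity $\chi_1,\dots,\chi_7$ that is periodic in the variable $\log\log(1/a)$. Require that $\chi_i(a)>0$ only when this variable is at distance less than $1$ from $i+7\mathbb Z$. Then $|\chi_i'(a)|\lesssim1/a$. Register $i$ is *written* when $\chi_i(a)>0$.

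Register $i$ is *read* when $|Y_i|^2\ge|Y|^2/14$. Choose a smooth partition of unity $\lambda_1,\dots,\lambda_7$, depending only on the ratios $|Y_l|^2/|Y|^2$, with $\lambda_i$ supported where register $i$ is read.

Let $G_1$ be the first complex component of $G=\nabla E(w)$. Define
$$V=\sum_i\lambda_i(Y)R(b,Y_i),\qquad \widetilde\Phi=\Phi_\tau(b,V,\nabla_bV),$$
$$W=\rho\sum_i\chi_i(a)\langle Y_i,G_1\widetilde\Phi\rangle,\qquad h=V+E(w)+W.\tag{4.4}$$
This is a smooth invariant function on the open set $\mathcal U$ where $w\in\mathcal C$, $a$ is below a fixed small constant, $Y\ne0$, and $u$ is in its fixed range.

The starting point $\bar x$ has the base point of $j_0$, with
$$w=(a_0,0),\qquad Y_i=\rho a_0\chi_i(a_0)\Phi(j_0).$$

### 4.6. Proof of Theorem 4.1

Consider a chain from $\bar x$, with base points $b_k$, angles $\varphi_k$ as in (4.1), and scales $a_k,s_k,\tau_k,\nu_k$. Let $j_{k+1}$ be the jet of $H_{j_k}$ at $b_{k+1}$.

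Quantities without a time index refer to time $k$. The notation $o(\cdot)$ refers to $a_0\to0$, uniformly over chains. We regard the initially nonzero registers as written at time $-1$, with $j_{-1}=j_0$, $a_{-1}=a_0$ and $\varphi_{-1}=0$. Let $Y_i^0$ denote the first coordinate of $Y_i$.

We prove the following statements by induction for $k\le K$.

- **(I1)** $\operatorname{dist}(j_k,\mathcal K_k)=o(1)$ and $w\in\mathcal C_k$. For $l<k$,
$$a_{l+1}\asymp a_l+|\varphi_l|s_l,\qquad |b_{l+1}-b_l|\lesssim|\varphi_l|.$$
- **(I2)** $|Y|\lesssim\rho a$ and $\sum_iY_i^0=\rho w_1+o(\rho a)$.
- **(I3)** A register not written before time $k$ is zero. If register $i$ was last written at time $L<k$, then
$$\operatorname{dist}(Y_i,\mathbb C\Phi(j_L))\lesssim\rho a\nu_L,\qquad |Y_i|\lesssim\rho(a_{L+1}+a\nu).$$

The implied constants may increase at each of the $K$ steps. This is harmless, because the definition (4.4) does not involve them.

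The statements hold for $k=0$. Assume them at time $k$. By (I1),
$$a_0\lesssim a_l\lesssim a\lesssim a_0^{32^{-K}}\qquad(l\le k),$$
so every positive power of $a$ is $o(\rho^2)$. By (I2), $|Y|\asymp\rho a$, and the current point lies in $\mathcal U$.

For $l\le r<k$, we have $|\varphi_r|\lesssim a/s_l$ and $D(j_{r+1},j_r)\lesssim|b_{r+1}-b_r|$. Therefore
$$|b_k-b_l|+D(j_k,j_l)\lesssim a/s_l.\tag{4.5}$$

**Step 1: a register being written is aligned with the current jet.** We claim that
$$\chi_i(a)>0\quad\Longrightarrow\quad\operatorname{dist}(Y_i,\mathbb C\Phi(j_k))\lesssim\rho a\nu.\tag{4.6}$$
We may assume that the register was last written at some time $L<k$. Since $a_L\lesssim a$, the support condition on $\chi_i$ leaves two cases: $a_L\ge a^{e^2}\ge a^8$, or $a_L\le a^{e^5}\le a^{64}$.

In the first case, (4.5) gives $D(j_k,j_L)\lesssim\tau$, and the first bound in (I3) proves the claim. In the second case, $a_{L+1}\lesssim s_L\le a^2$, and the second bound in (I3) proves it.

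**Step 2: a register being read returns the current jet.** Suppose that register $i$ is read and was last written at time $L$. Then $|Y_i|\asymp\rho a$, so (I3) forces $a_{L+1}\gtrsim a$. By (4.5),
$$|b_k-b_{L+1}|+D(j_k,j_{L+1})\lesssim a/s\le\tau.$$
Hence the jet of $H_{j_L}$ at $b_k$ is within $O(\tau)$ of $j_k=(b_k,v,P)$. This means that its value differs from $v$ by $O(\tau^2)$ and its gradient differs from $P$ by $O(\tau)$.

Lemma 3 applies with $\bar j=j_L$ and $\bar\nu=\nu_L$. By (4.5), its right-hand sides satisfy
$$\tau_L(\tau_L+|b_k-b_L|)\lesssim a_L^{3/2}+a\,a_L^{23/32}\lesssim a\,a_L^{1/2}=\tau^2(\nu_L/\nu)^4,$$
$$\tau_L\lesssim\tau(\nu_L/\nu)^4.$$
Thus every register being read gives $R=v+O(\tau^2)$ and $\nabla_bR=P+O(\tau)$. Consequently,
$$V=v+O(\tau^2),\qquad \nabla_bV=P+O(\tau),\qquad \widetilde\Phi=\Phi(j_k)+O(\nu).\tag{4.7}$$

Let $Q$ be any of the three functions $V/\tau^2$, $V_\theta/\tau$, $V_u/\tau$. For every register $i$,
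$$\nabla_{Y_i}Q=c_iY_i+O\Big(\frac{\nu_L^3}{\nu^4\rho a}\Big),\qquad c_i\in\mathbb R,\quad |c_i|\lesssim(\rho a)^{-2}.\tag{4.8}$$
The second term comes from Lemma 3 and is absent unless register $i$ is read. The first term comes from differentiating the weights $\lambda_l$. Their $Y_i$-gradients are real multiples of $Y_i$ and sum to zero, so only the differences between the readings contribute.

**Step 3: the gradient of $h$.** Since $|\Phi_\tau|$ is constant, every first derivative of $\Phi_\tau$ is orthogonal to $\Phi_\tau$. By (4.6), (4.7) and Lemma 2, the derivative of $W$ with respect to each of the three quantities $Q$ is therefore
$$O(\rho s\cdot\rho a\nu\cdot\nu)=O(\rho^2sa\nu^2).$$
The corresponding derivative of $V$ is at most $\tau^2=a^{3/2}$. It obeys the same bound, because $sa\nu^2=a^{41/32}$. Combining this with (4.8) and $\nu_L\lesssim\nu$ gives
$$\nabla_{Y_i}h=\rho\chi_iG_1\widetilde\Phi+r_iY_i+X_i,\qquad |r_i|\lesssim\frac{s\nu^2}{a},\qquad |X_i|\lesssim\rho s\nu_L.\tag{4.9}$$
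Here $r_i$ is real, and $X_i=0$ unless register $i$ is read.

Differentiating $\chi_i$, $G_1$ and $\tau$ gives $|\nabla_wW|\lesssim\rho^2s$. The map $b\mapsto(b,V,\nabla_bV)$ is $O(1)$-Lipschitz into the metric $D$. Lemma 2 therefore gives $|\nabla_bW|\lesssim\rho^2sa\nu/\tau=o(1)$. Hence
$$\nabla_wh=G+o(s),\qquad \nabla_bh=P+o(1).\tag{4.10}$$
In particular, $\Gamma=uP_2+o(1)$ and $\Omega=P_1+o(1)\asymp1$. **Thus $\nabla h\ne0$ at time $k$.**

**Step 4: the next point.** Let $k<K$. In (4.1), we have $|t|\asymp|\varphi|$ and $\mu=1+O(|\varphi|)$. The base point moves by $O(|\varphi|)$ and lands within $o(1)$ of the graph of $\ell_{j_k}$. Hence $\operatorname{dist}(j_{k+1},\mathcal K_{k+1})=o(1)$.

The new counter is
$$w^+=e^{-\mathrm i\varphi}\big(\mu w+tG+o(|t|s)\big).$$
If $|\varphi|\le a^{1/2}$, this equals $w+tG$ up to a relative error $o(1)$. Here we use $|w+tG|\asymp a+|t|s$, which follows from Lemma 4 by compactness.

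If $|\varphi|>a^{1/2}$, it equals $te^{-\mathrm i\varphi}G$ up to a relative error $o(1)$. For negative $\varphi$, note that $te^{-\mathrm i\varphi}=|t|e^{-\mathrm i(\varphi+\pi)}$.

In both cases, Lemma 4 gives $w^+\in\mathcal C_{k+1}$ and $a^+\asymp a+|\varphi|s$. This proves (I1) at time $k+1$.

For the registers, (4.9) gives
$$Y_i^+=e^{-\mathrm i\varphi}\big((\mu+tr_i)Y_i+t\rho\chi_iG_1\widetilde\Phi+tX_i\big),\tag{4.11}$$
with
$$|t|s\lesssim a^+,\qquad |\mu+tr_i|\lesssim1+\nu^2a^+/a\lesssim a^+/a.$$
Thus $|Y^+|\lesssim\rho a^+$. Sum the first coordinates in (4.11), using $\sum_i\chi_i=1$ and $\widetilde\Phi^0=1$. Comparison with the formula for $w^+$ proves (I2).

If register $i$ is written at time $k$, then (4.6), (4.7) and (4.11) give
$$\operatorname{dist}(Y_i^+,\mathbb C\Phi(j_k))\lesssim\rho a^+\nu.$$
Together with $|Y_i^+|\lesssim\rho a_{k+1}$, this is (I3) with $L=k$.

If it is not written at time $k$ but was written earlier, then (4.11) gives
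$$\operatorname{dist}(Y_i^+,\mathbb C\Phi(j_L))\lesssim\rho a^+\nu_L,\qquad |Y_i^+|\lesssim|Y_i|+\rho a^+\nu,$$
which again proves (I3). A register that has never been written is zero and is not read, so it remains zero. The induction is complete.

Fix $a_0$ small enough. By (4.1), the points reachable in at most $K$ steps form a compact subset of $\mathcal U$ in projective space. Multiply $h$ by a smooth cutoff that is supported in $\mathcal U$ and equals one near this set. This proves the theorem for $n=n_0$.

For larger $n$, extend $h$ so that it is independent of the additional coordinates in a conical neighborhood of $\mathbb R^{n_0}\setminus\{0\}$. Chains from $\bar x$ then remain in $\mathbb R^{n_0}$. □

## 5. Convergence properties

Fix $h$ and $\bar x$ from Theorem 4.1, and put
$$A(x)=x\wedge\nabla h(x).$$
We use the Euclidean norm on bivectors, so $\|x\wedge y\|$ is the area spanned by $x$ and $y$. We have $A(\lambda x)=A(x)$ for every real $\lambda\ne0$. Since $x^T\nabla h(x)=0$, the bivector $A(x)$ vanishes only at critical points of $h$.

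**Lemma 5.** *There is $c_0>0$ with the following property. Let $k\le K$ and let $x_0,\dots,x_k$ be nonzero. Suppose that $x_0$ makes an angle at most $c_0$ with $\bar x$, and that each $x_{l+1}$ makes an angle at most $c_0$ with $\operatorname{span}\{x_l,\nabla h(x_l)\}$. Then $\|A(x_k)\|\ge c_0$.*

**Proof.** Otherwise, normalize a sequence of counterexamples with $c_0\to0$ and pass to a limit. The plane $\operatorname{span}\{x,\nabla h(x)\}$ varies continuously wherever $\nabla h\ne0$. By induction along the limit and Theorem 4.1, the limit is a chain from $\bar x$, up to scaling. Its last point is critical, which contradicts that theorem. □

**Theorem 5.1.** *Let $n\ge n_0$, $K\ge1$, $B\ge1$ and $p>1$. For every sufficiently small $\varepsilon>0$, there are a function $f\in C^\infty(\mathbb R^n)$ satisfying*
$$\|\nabla^2f(x)-I\|\le\varepsilon\qquad(x\in\mathbb R^n)$$
*and a nonempty open set of starting points with the following property. Every $B$-admissible run from this set satisfies*
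$$\|x_{k+1}-x^*\|\ge\varepsilon^p\|x_k-x^*\|>0\qquad(0\le k<K).\tag{5.1}$$
*Moreover, for these $k$, the direction $d_k$ is not parallel to the Newton direction at $x_k$.*

**Proof.** *The function.* Choose $\kappa>0$ with $3K\kappa\le\frac14$ and $p(1-3K\kappa)>1$. One further smallness condition on $\kappa$, depending only on $h$, $K$ and $B$, is imposed at the end.

Define $\delta$ by $\varepsilon=\delta^{1-3K\kappa}$, and put
$$\Delta(r)=\delta(1+r^{-\kappa}).$$
Let $\chi$ be smooth, equal to zero on $[0,\frac12]$ and equal to one on $[1,\infty)$. With $r=\|x\|$, set
$$f(x)=\tfrac12r^2+\chi(r/\delta^{2K})\,\Delta(r)\,r^2h(x).$$

In this proof, constants may also depend on $h$ and $B$, and $o(1)$ refers to $\varepsilon\to0$. By homogeneity, the Hessian of the second term is $O(\delta^{1-2K\kappa})=o(\varepsilon)$. Thus the Hessian bound holds and $x^*=0$. For $r\ge\delta^{2K}$,
$$x\wedge\nabla f(x)=\Delta(r)r^2A(x).\tag{5.2}$$

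Take as starting points those with $1<\|x_0\|<2$ whose angle with $\bar x$ is less than $c_0$. Write $r_k=\|x_k\|$ and $\Delta_k=\Delta(r_k)$.

*Size of the directions.* For both types of run and $k\le K$,
$$\|d_k\|\le C_0r_k,\qquad C_0=C_0(K,B).\tag{5.3}$$
For type (a), this follows from $\frac12r_k\le\|g_k\|\le\frac32r_k$. For type (b), a bound $\|d_k\|\le Cr_k$ implies
$$r_{k+1}\le(1+BC)r_k,\qquad \|d_{k+1}\|\le\big(\tfrac32+9BC(1+BC)\big)r_{k+1}.$$
This proves (5.3). For type (b), it also gives $r_{k+1}\lesssim r_k\lesssim1$.

*The plane of each step.* We show by induction that $r_k\ge\delta^{2k}$ and that the iterates satisfy the hypotheses of Lemma 5. Suppose this holds up to an index $k<K$.

Define
$$M_l=-\frac{x_l\wedge d_l}{\|g_l\|^2}.$$
Since $x_l\wedge d_{l-1}=x_{l-1}\wedge d_{l-1}$, the recurrence (1.2) gives
$$M_l=\frac{x_l\wedge g_l}{\|g_l\|^2}+\frac{\beta_{l-1}}{\beta_{l-1}^{FR}}M_{l-1}.$$
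By (5.2),
$$M_k=\sum_{l\le k}\omega_l\Delta_lA(x_l),\qquad 0\le\omega_l\lesssim1,\qquad \omega_k=1+o(1).\tag{5.4}$$
For type (a), only the last term is present. For type (b), we have $\Delta_l\asymp\delta r_l^{-\kappa}\lesssim\Delta_k$, and each $l<k$ falls into one of two cases.

- If $r_k\le\delta^{1/2}r_l$, then $\Delta_l/\Delta_k\lesssim\delta^{\kappa/2}=o(1)$.
- Otherwise, for $l\le i<k$, the sine of the angle between $x_i$ and $x_{i+1}$ is
$$\frac{|\alpha_i|\,\|g_i\|^2\|M_i\|}{r_ir_{i+1}}\lesssim\varepsilon\frac{r_i}{r_{i+1}}\lesssim\varepsilon\delta^{-1/2}=o(1).$$
Hence $A(x_l)=A(x_k)+o(1)$.

The coefficients in (5.4) are nonnegative. For both types, it follows that
$$M_k=\omega\Delta_k\big(A(x_k)+o(1)\big)\quad\text{for some }\omega\ge\tfrac12.\tag{5.5}$$
By Lemma 5, $\|A(x_k)\|\ge c_0$. Thus (5.3) and (5.5) give
$$\frac{\|x_k\wedge d_k\|}{r_k\|d_k\|}\ge c_1\Delta_k,\qquad c_1=\frac{c_0}{4C_0}.\tag{5.6}$$

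The whole search line therefore stays at distance at least $c_1\delta r_k$ from the origin. For small $\varepsilon$, we have $c_1\delta\ge\max\{\varepsilon^p,\delta^2\}$. This proves (5.1) and $r_{k+1}\ge\delta^{2(k+1)}$.

Furthermore, $x_{k+1}\wedge M_k=0$. By (5.5), the point $x_{k+1}$ makes an angle $o(1)$ with $\operatorname{span}\{x_k,\nabla h(x_k)\}$. This closes the induction.

*The Newton direction.* Put $F(x)=\delta r^{2-\kappa}h(x)$. For $r\ge\delta^{2K}$, Euler's identity gives $\nabla^2f(x)x=\nabla f(x)-\kappa\nabla F(x)$. Therefore
$$\nabla^2f(x_k)^{-1}g_k=x_k+\kappa\nabla^2f(x_k)^{-1}\nabla F(x_k).$$
The sine of the angle between this vector and $x_k$ is at most $C_1\kappa\Delta_k$, where $C_1$ depends only on $h$. Neither $C_1$ nor $c_1$ depends on $\kappa$, so we may require $C_1\kappa<c_1$. Comparison with (5.6) proves the last assertion. □

**Corollary 5.2.** *Take $B=12$ in Theorem 5.1, with $\varepsilon\le\frac12$. Its conclusions hold for every run from that open set satisfying (3.1) and (3.2). In particular, they hold for the hybrid (1.3), with every choice of $\gamma_k\in[0,1]$ and every strong Wolfe line search with $\sigma\le1/5$.*

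**Proof.** Apply Theorem 3.1. □

The exponent in (5.1) cannot be taken below one, because the step $x_{k+1}=x_k-g_k$ gives $\|x_{k+1}-x^*\|\le\varepsilon\|x_k-x^*\|$.

## 6. Conclusion

In every dimension $n\ge n_0$, the number of steps that optimally tuned steepest descent needs for exact minimization is unbounded over smooth functions with condition number arbitrarily close to one. The same holds for hybrids of FR, CD, DY and WYL under the line search conditions (3.2). Both families need at most $n$ steps on quadratics, and a method that keeps all its gradients needs at most $n$ steps on our examples. The obstruction therefore lies in the restricted recurrence, and a better formula for $\gamma_k$ cannot remove it.

The function depends on $K$, so the theorem does not give an asymptotic rate on a single function. It also does not cover dimensions below $n_0$, negative values of $\beta_k$, or unbounded ratios $\beta_k/\beta_k^{FR}$.
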